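# A Short Proof of the Closure Theorem for Abstract Awareness Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the dynamics of awareness models in which agents own abstract objects. Proietti, Velázquez-Quesada and Yuste-Ginel considered eight properties linking ownership to accessibility, and gave for each a condition on event models under which product update preserves it. We prove their closure theorem by one short argument that serves for all eight. Each property says that certain sets cover the set of objects, and the matching condition ensures that whatever one of these sets loses, another gains. For event models whose preconditions are all $\top$, the same observation yields a necessary and sufficient condition for closure.

## 1 Introduction

Awareness logics [5] attach to each agent, at each possible world, a set of items that are available to her. Dynamic epistemic logic describes how such models change [4], and event models [2, 3] are among its most flexible tools for doing so. An update may, however, destroy a property that was built into the initial model, such as an agent's introspection about her own awareness. The *closure problem* asks for conditions on event models that prevent this. It was studied for accessibility relations in [1], and for awareness of arguments in [8].

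Proietti, Velázquez-Quesada and Yuste-Ginel [7] treat the problem for sets of arbitrary objects. Their main result [7, Theorem 2] gives a sufficient condition for the preservation of each of eight *group properties*. Its proof, the only one we know of, takes the properties one at a time. Two are worked out, each by a case distinction on membership in an updated set, and six are left to the reader.

We prove the full theorem without separating the properties. The key is to write each of them as a *covering* condition, whose members are the agents' sets of objects or their complements. An update acts on a set and on its complement in the same way, by removing some objects and inserting others. The hypotheses on the event model then all give the same thing: an object removed from a member of a cover is inserted into a member of that cover. Hence the cover survives.

This last principle is not new. It is the reason why a marked *trap* of a Petri net stays marked [9], and a related balancing of add and delete effects is used to find invariants in planning [6]. Our contribution is to observe that the closure theorem is an instance of it. As a by-product we obtain the exact closure condition for event models whose preconditions are all $\top$. It agrees with the condition of [7] for the four universal properties, and can be strictly weaker for existential ones.

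Section 2 recalls the models and their properties. Section 3 recalls product update and states the results, and Section 4 concludes. Complete proofs, which rely on no earlier result, are in the Appendix.

## 2 Basic framework

Definitions 1–4 and the conditions in both tables are those of [7]. Fix a finite non-empty set $\mathsf{Ag}$ of agents, a countable set $\mathsf{At}$ of atoms and a countable non-empty set $\mathbf O$ of objects.

**Definition 1 ($\mathbf O$-model).** An *$\mathbf O$-model* $\mathcal M=(\mathcal W,\mathcal R,\mathcal O,\mathcal V)$ consists of a non-empty set $\mathcal W$ of worlds, a binary relation $\mathcal R_i$ on $\mathcal W$ for each agent $i$, a set $\mathcal O_i(w)\subseteq\mathbf O$ for each agent $i$ and world $w$, and a valuation $\mathcal V:\mathsf{At}\to\wp(\mathcal W)$.

**Definition 2 (Language $\mathcal L$).** The language $\mathcal L$ is the basic multi-agent modal language over $\mathsf{At}$, with an extra atomic formula $\mathrm O_i x$ for each $i\in\mathsf{Ag}$ and $x\in\mathbf O$. This formula holds at $w$ iff $x\in\mathcal O_i(w)$.

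### 2.1 Properties of $\mathbf O$-models

**Group properties.** From now on, $f$ is a partial function from $\mathsf{Ag}$ to $\wp(\mathsf{Ag})\setminus\{\emptyset\}$ with non-empty domain. Table 1 lists four kinds of property, each in a universal and an existential version. A model *$f$-satisfies* one of these eight properties if its entry holds whenever $i\in Dom(f)$ and $w\mathcal R_i u$. The last column attaches to each kind a pair of signs, for later use.

| Kind | Universal ("for all") | Existential ("for some") | $(a,b)$ |
|---|---|---|---|
| preservation | $\mathcal O_i(w)\subseteq\bigcap_j\mathcal O_j(u)$ | $\mathcal O_i(w)\subseteq\bigcup_j\mathcal O_j(u)$ | $(-,+)$ |
| anti-preservation | $\bigcup_j\mathcal O_j(u)\subseteq\mathcal O_i(w)$ | $\bigcap_j\mathcal O_j(u)\subseteq\mathcal O_i(w)$ | $(+,-)$ |
| inversion | $\mathcal O_i(w)\cap\bigcup_j\mathcal O_j(u)=\emptyset$ | $\mathcal O_i(w)\cap\bigcap_j\mathcal O_j(u)=\emptyset$ | $(-,-)$ |
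| anti-inversion | $\mathcal O_i(w)\cup\bigcap_j\mathcal O_j(u)=\mathbf O$ | $\mathcal O_i(w)\cup\bigcup_j\mathcal O_j(u)=\mathbf O$ | $(+,+)$ |

*Table 1: The eight group properties. The index $j$ ranges over $f(i)$.*

**Individual properties.** The single-agent properties of [7] arise from $f(i)=\{i\}$. In that case, preservation and anti-preservation express positive and negative introspection of awareness.

## 3 Dynamics of $\mathbf O$-models

**Definition 3 (Event $\mathbf O$-model).** An *event $\mathbf O$-model* $\mathcal E=(\mathcal S,\mathcal T,\mathsf{pre},\mathsf{eff})$ consists of a finite non-empty set $\mathcal S$ of events, a binary relation $\mathcal T_i$ on $\mathcal S$ for each agent $i$, a precondition $\mathsf{pre}(s)\in\mathcal L$ for each event $s$, and two disjoint finite sets $\mathsf{eff}^+_i(s),\mathsf{eff}^-_i(s)\subseteq\mathbf O$ for each agent $i$ and event $s$.

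**Definition 4 (Product update).** The worlds of $\mathcal M\otimes\mathcal E=(\mathcal W',\mathcal R',\mathcal O',\mathcal V')$ are the pairs $(w,s)$ with $\mathcal M,w\models\mathsf{pre}(s)$. The update is *defined* if there is at least one such pair. On these pairs,

- $(w,s)\mathcal R'_i(u,t)$ iff $w\mathcal R_iu$ and $s\mathcal T_it$;
- $\mathcal O'_i(w,s)=\big(\mathcal O_i(w)\cup\mathsf{eff}^+_i(s)\big)\setminus\mathsf{eff}^-_i(s)$;
- $(w,s)\in\mathcal V'(p)$ iff $w\in\mathcal V(p)$.

**The closure problem.** Table 2 associates a condition $\mathsf{EMP}(\mathbb P)$ with each group property $\mathbb P$. An event model *$f$-satisfies* $\mathsf{EMP}(\mathbb P)$ if both inclusions in the relevant row hold whenever $i\in Dom(f)$ and $s\mathcal T_it$.

| Kind of $\mathbb P$ | First inclusion | Second inclusion |
|---|---|---|
| preservation | $\mathsf{eff}^+_i(s)\subseteq\mathsf Q_j\,\mathsf{eff}^+_j(t)$ | $\bigcup_j\mathsf{eff}^-_j(t)\subseteq\mathsf{eff}^-_i(s)$ |
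| anti-preservation | $\mathsf{eff}^-_i(s)\subseteq\mathsf Q_j\,\mathsf{eff}^-_j(t)$ | $\bigcup_j\mathsf{eff}^+_j(t)\subseteq\mathsf{eff}^+_i(s)$ |
| inversion | $\mathsf{eff}^+_i(s)\subseteq\mathsf Q_j\,\mathsf{eff}^-_j(t)$ | $\bigcup_j\mathsf{eff}^+_j(t)\subseteq\mathsf{eff}^-_i(s)$ |
| anti-inversion | $\mathsf{eff}^-_i(s)\subseteq\mathsf Q_j\,\mathsf{eff}^+_j(t)$ | $\bigcup_j\mathsf{eff}^-_j(t)\subseteq\mathsf{eff}^+_i(s)$ |

*Table 2: The conditions $\mathsf{EMP}(\mathbb P)$. Here $\mathsf Q$ is $\bigcap$ for universal $\mathbb P$ and $\bigcup$ for existential $\mathbb P$, and $j$ ranges over $f(i)$.*

We can now state the closure theorem of [7].

**Theorem 1 (Closure for group properties).** *Let $\mathbb P$ be any of the eight properties in Table 1. Suppose that the $\mathbf O$-model $\mathcal M$ $f$-satisfies $\mathbb P$, that the event $\mathbf O$-model $\mathcal E$ $f$-satisfies $\mathsf{EMP}(\mathbb P)$, and that $\mathcal M\otimes\mathcal E$ is defined. Then $\mathcal M\otimes\mathcal E$ $f$-satisfies $\mathbb P$.*

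**An exact condition.** The rest of this section is not needed for Theorem 1. It records the only feature of $\mathsf{EMP}(\mathbb P)$ that the proof uses, namely that every loss is matched by a gain. We write $-c$ for the opposite of a sign $c$.

**Definition 5 (Balanced and safe event models).** Let $\mathbb P$ be a group property with signs $(a,b)$. The *blocks* of $f(i)$ are its singleton subsets if $\mathbb P$ is universal, and $f(i)$ alone if $\mathbb P$ is existential. Call $\mathcal E$ *$f$-balanced for $\mathbb P$* if

$$
\mathsf{eff}^{-a}_i(s)\cup\bigcup_{j\in J}\mathsf{eff}^{-b}_j(t)\ \subseteq\ \mathsf{eff}^{a}_i(s)\cup\bigcup_{j\in J}\mathsf{eff}^{b}_j(t)
\tag{B}
$$

whenever $i\in Dom(f)$, $s\mathcal T_it$ and $J$ is a block of $f(i)$. Call $\mathcal E$ *$f$-safe for $\mathbb P$* if, for every $\mathcal M$ that $f$-satisfies $\mathbb P$, the update $\mathcal M\otimes\mathcal E$ also $f$-satisfies $\mathbb P$ whenever it is defined.

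**Proposition 1.** *Let $\mathbb P$ be a group property and $\mathcal E$ an event $\mathbf O$-model.*

*(i) If $\mathcal E$ is $f$-balanced for $\mathbb P$, then it is $f$-safe for $\mathbb P$.*

*(ii) The converse holds if every precondition of $\mathcal E$ is $\top$.*

*(iii) For universal $\mathbb P$, being $f$-balanced for $\mathbb P$ is equivalent to $f$-satisfying $\mathsf{EMP}(\mathbb P)$.*

Item (ii) needs some assumption on preconditions, since an event that can never be executed may have arbitrary effects. Item (iii) does not extend to existential properties, as the following example shows.

**Example 1 (Handing over an object).** Take $\mathsf{Ag}=\{1,2,3\}$, $Dom(f)=\{1\}$ and $f(1)=\{2,3\}$, and let $\mathbb P$ be existential preservation. Thus, for each object that agent 1 owns, she believes that 2 or 3 owns it too. Suppose that 2 publicly hands an object $x$ to 3. This is modelled by a single event $e$ with precondition $\top$ and a loop for every agent, where $\mathsf{eff}^-_2(e)=\mathsf{eff}^+_3(e)=\{x\}$ and all other effects are empty. The condition $\mathsf{EMP}(\mathbb P)$ fails, because $\mathsf{eff}^-_2(e)\not\subseteq\mathsf{eff}^-_1(e)$. Yet both sides of (B) equal $\{x\}$, so the action is $f$-safe for $\mathbb P$.

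## 4 Conclusion and future work

Read as covering conditions, the eight group properties of [7] are preserved for a single reason: every object that leaves a member of a cover enters a member of that cover. When all preconditions are $\top$, this balance of effects is also necessary.

Two questions remain outside the scope of this note. One is to describe safety for arbitrary preconditions, where it matters which pairs of events can be executed along an edge. The other is to describe safety for several properties at once. Being balanced for each of them suffices, but the countermodel used for Proposition 1 is built to satisfy only one.

## Appendix

For $X\subseteq\mathbf O$, write $X^+=X$ and $X^-=\mathbf O\setminus X$.

**Theorem 1.** *Let $\mathbb P$ be a group property. If $\mathcal M$ $f$-satisfies $\mathbb P$, $\mathcal E$ $f$-satisfies $\mathsf{EMP}(\mathbb P)$ and $\mathcal M\otimes\mathcal E$ is defined, then $\mathcal M\otimes\mathcal E$ $f$-satisfies $\mathbb P$.*

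*Proof.* Since positive and negative effects are disjoint, Definition 4 gives, for any agent $k$, any $(v,e)\in\mathcal W'$ and either sign $c$,

$$
\mathcal O'_k(v,e)^c=\big(\mathcal O_k(v)^c\setminus\underbrace{\mathsf{eff}^{-c}_k(e)}_{\text{losses}}\big)\cup\underbrace{\mathsf{eff}^{c}_k(e)}_{\text{gains}}.
\tag{1}
$$

Fix $i\in Dom(f)$ and an edge $(w,s)\mathcal R'_i(u,t)$, so that $w\mathcal R_iu$ and $s\mathcal T_it$. In both tables, the universal condition is the conjunction of the existential conditions for the singletons $\{j\}\subseteq f(i)$. It therefore suffices to treat the existential conditions, with $j$ ranging over a set $J$ of agents. With the signs $(a,b)$ of $\mathbb P$, and by De Morgan's laws, Table 1 reads

$$
\mathcal O_i(w)^a\cup\bigcup_{j\in J}\mathcal O_j(u)^b=\mathbf O,
\tag{2}
$$

while Table 2 reads

$$
\mathsf{eff}^{-a}_i(s)\subseteq\bigcup_{j\in J}\mathsf{eff}^{b}_j(t)
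\qquad\text{and}\qquad
\bigcup_{j\in J}\mathsf{eff}^{-b}_j(t)\subseteq\mathsf{eff}^{a}_i(s).
\tag{3}
$$

Every object lies in a member of the cover (2). By (1), it stays there unless it is one of that member's losses, and by (3) each such loss is a gain of some member. Hence $\mathcal O'_i(w,s)^a\cup\bigcup_{j\in J}\mathcal O'_j(u,t)^b=\mathbf O$, which is the required condition on the edge $(w,s)\mathcal R'_i(u,t)$. ∎

**Proposition 1.** *For a group property $\mathbb P$: (i) every $f$-balanced event model is $f$-safe; (ii) every $f$-safe event model whose preconditions are all $\top$ is $f$-balanced; (iii) if $\mathbb P$ is universal, an event model is $f$-balanced iff it $f$-satisfies $\mathsf{EMP}(\mathbb P)$.*

*Proof.* As above, $\mathbb P$ and $\mathsf{EMP}(\mathbb P)$ amount to (2) and (3), respectively, for all blocks $J$.

(i) The previous proof uses (3) only to see that every loss of a member of the cover is a gain of some member. This is exactly (B).

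(ii) Suppose that (B) fails for $i\in Dom(f)$, $s\mathcal T_it$ and a block $J$. Pick $x$ in its left-hand side but not in its right-hand side. Let $\mathcal M$ have two distinct worlds $w,u$ and the single edge $w\mathcal R_iu$. Choose its sets of objects so that

$$
\mathcal O_i(w)^a=(\mathbf O\setminus\{x\})\cup\mathsf{eff}^{-a}_i(s),
\qquad
\mathcal O_j(u)^b=
\begin{cases}
(\mathbf O\setminus\{x\})\cup\mathsf{eff}^{-b}_j(t)&\text{if } j\in J,\\
\mathbf O&\text{if } j\notin J,
\end{cases}
$$

and choose the remaining data arbitrarily. Condition (2) holds for $J$, because $x$ is in the left-hand side of (B). It holds for any other block of $f(i)$, because such a block contains an agent outside $J$. So $\mathcal M$ $f$-satisfies $\mathbb P$.

As all preconditions are $\top$, the update contains the edge $(w,s)\mathcal R'_i(u,t)$. In the cover for $J$, every member that contains $x$ loses it, and no member gains it. By (1), the updated sets all miss $x$. Hence $\mathcal E$ is not $f$-safe for $\mathbb P$.

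(iii) Condition (3) always implies (B). Conversely, let $J=\{j\}$ and assume (B). Since $\mathsf{eff}^{-a}_i(s)$ is disjoint from $\mathsf{eff}^{a}_i(s)$, it is contained in $\mathsf{eff}^{b}_j(t)$. Since $\mathsf{eff}^{-b}_j(t)$ is disjoint from $\mathsf{eff}^{b}_j(t)$, it is contained in $\mathsf{eff}^{a}_i(s)$. These two inclusions are (3). ∎
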